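\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\poi}{\mathrm{poi}}
\newcommand{\zipf}{\mathrm{zipf}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ed}{\stackrel{\mathrm{def}}{=}}

\title{Instance-Optimal Compression of Unordered Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zipf's law specifies the probabilities of words, but not which word has which
probability. We determine how well any law of this kind can be compressed, and
how much it helps to know the law. For every distribution over $k$ symbols, a
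single-letter formula gives the redundancy $R$ of its permutations on blocks of
length $n$. This holds for expected redundancy, worst-case redundancy, and all
R\'enyi redundancies in between. We then construct one polynomial-time code that
knows neither the distribution nor the criterion and has redundancy at most
$R\,\bigl(1+\frac{\log^+(n/R^3)}{2\log k}\bigr)$, and we show that this function
of $R$ is optimal. These results hold up to a relative error
$O(\log\log(nk)/\log k)$ and a polylogarithmic additive term. In particular, for
$k\ge n$ knowing the law saves at most a third of the redundancy. Earlier
guarantees of this type were additive, with a loss of about $n^{1/3}$. For
unordered power laws $ci^{-\alpha}$ with $\alpha>1$, the formula gives worst-case
redundancy asymptotic to $(\alpha+1)(cnk)^{1/(\alpha+1)}$ when
$n^{1/\alpha}\ll k\ll n^{\alpha}$. These distributions are compressible in the
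worst case exactly when $k=o(n^\alpha)$.
\end{abstract}

\textbf{Keywords: Universal compression, Instance optimality, Permutation classes, R\'enyi redundancy, Zipf}

\section{Introduction}
\subsection{Definitions}
An encoder that does not know the distribution of its data needs longer
codewords than one that does. The excess length can be measured on average, in
the worst case, or on a scale that joins the two.

Let $\Delta_k$ be the set of distributions over $[k]=\{1,\ldots,k\}$, and let
$p^n$ be the distribution of $n$ independent draws from $p$. A \emph{code} is a
nonnegative function $q$ on $[k]^n$ of total mass at most one. It gives the
sequence $x^n$ the length $\log\frac1{q(x^n)}$. The \emph{R\'enyi divergence} of
order $\beta$ is
\[
D_\beta(P\|q)\ed\frac1{\beta-1}\log\sum_xP(x)^\beta q(x)^{1-\beta}.
\]
At $\beta=1$ it is defined as the KL divergence $D(P\|q)$, the expected excess
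length. At $\beta=\infty$ it is $\sup_x\log\frac{P(x)}{q(x)}$, the largest excess
length. The intermediate orders measure exponential moments of the excess. The
\emph{redundancy of order $\beta$} of a class $\cP\subseteq\Delta_k$
is~\cite{YAV18}
\[
R_\beta(\cP^n)\ed\inf_q\sup_{p\in\cP}D_\beta(p^n\|q).
\]
Thus $\bar R=R_1$ is the \emph{expected redundancy} and $\hat R=R_\infty$ is the
\emph{worst-case redundancy}.

\subsection{Previous results}
The redundancy of $\Delta_k^n$ is $o(n)$ exactly when
$k=o(n)$~\cite{OS04,SW12}. Larger alphabets therefore call for an assumption on
the source, or for a different benchmark.

One assumption is an envelope $p_i\le f(i)$~\cite{BGG09,AJOS14}, which tells the
encoder in advance which symbols may be frequent. Falahatgar, Jafarpour,
Orlitsky, Pichapati, and Suresh~\cite{FJOPS15} removed this information by
bounding only the sorted probabilities. For the unordered envelope
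$ci^{-\alpha}$ with $\alpha>1$ they obtained
\[
\bar R=\Theta(n^{1/\alpha}\log k)\quad\text{for }k>n,
\qquad
\hat R\ge n\log\frac{k-n}{n^\alpha}-O(n)\quad\text{for }k\ge n^\alpha.
\]
They concluded that Zipf's law helps on average but hardly at all in the worst
case. Their bounds for other unordered classes use the expected number of
distinct symbols, which does not determine the redundancy. For example, the
uniform distribution maximizes this number, and its permutations have
redundancy zero.

A different benchmark is an encoder that is told the multiset of probabilities.
A code that treats all symbols alike exceeds this benchmark, in expectation, by
its redundancy on the \emph{pattern} of the sequence. By the bounds on pattern
redundancy in~\cite{OSZ04,Sha06,ADO12,ADJOS13}, one code comes within $n^{1/3}$
of the benchmark for every $p$, up to logarithmic factors, and this exponent is
optimal. Additive guarantees are also known for distribution
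estimation~\cite{OS15,VV16}. In particular, Han, Niles-Weed, Shen, and
Wu~\cite{HNSW25} achieve KL regret $\min(k/n,n^{-2/3})$ up to logarithmic
factors.

An additive guarantee says little when the benchmark is small, and that is where
prior knowledge should be most valuable. For Zipf distributions with $\alpha>3$
and polynomial $k$, the term $n^{1/3}$ exceeds the whole expected redundancy. Hao
and Orlitsky~\cite{HO19} give an additive bound that adapts to $p$ through the
number of distinct multiplicities. It too can be far above the benchmark, as the
uniform distribution with $k=n^{1/3}$ shows.

\subsection{Distribution model}
An empirical law such as Zipf's is a statement about sorted probabilities. The
distributions that obey it form a \emph{symmetric} class, one that is closed
under relabeling the symbols. Bounds on the entropy, the support size, or the
number of distinct symbols also define symmetric classes. The strongest such
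statement gives all the sorted probabilities, and leaves only the permutations
of one distribution.

We treat all these classes, and all orders $\beta$, together. We find the
redundancy of every permutation class to first order. We then find the largest
fraction of the redundancy that knowledge of the class can save, and give a
single code that never loses more.

Several ingredients have earlier sources. Our formula is an Augustin
information~\cite{Csi95,Nak19} with a correction for the block length. Such
quantities are classical for codes of a fixed composition, whereas here all $k$
probabilities may differ and may vary with $n$. Coding the multiplicities
independently, with a tilt, is due to Yang and Barron~\cite{YB17}. Replacing a
random permutation by independent draws is the empirical Bayes
idea~\cite{Rob56}, whose accuracy is studied in~\cite{HN24,HNSW25}. Grids on the
square-root scale come from work on patterns~\cite{Sha06,ADO12}. The main new
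step bounds the errors of these approximations by a small fraction of the
redundancy itself.

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:results}
describes the results. Section~\ref{sec:mult} studies the optimal distribution
of multiplicities. We prove the formula in Section~\ref{sec:perm} and construct
the code in Section~\ref{sec:code}. Section~\ref{sec:zipf} applies both to power
laws.

\section{Preliminaries}
\label{sec:prelim}
\subsection{Notation}
Logarithms are natural, $\log^+u=\max(\log u,0)$, and $\NN=\{0,1,\ldots\}$. The
\emph{multiplicity} $\mu_i$ counts the appearances of symbol $i$ in $x^n$. We
write $\poi_\lambda$ for the Poisson distribution with mean $\lambda$. Let
\[
\gamma\ed\frac\beta{\beta-1},\qquad L\ed\log(nk),\qquad
\eps\ed\frac{\log L}{\log k},
\]
with $\gamma=1$ for $\beta=\infty$. We assume throughout that $n,k\ge3$ and that
$\eps$ is below a small absolute constant. In other words, $k$ exceeds a fixed
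power of $\log(nk)$. Then $k$ and $L$ are large and $1/L\le\eps$. Except in
statements about power laws, the constants in $O(\cdot)$ are absolute.

R\'enyi divergence is nondecreasing in its order and obeys the data-processing
inequality. It also satisfies~\cite{EH14}
\begin{align}
\sum_x\sqrt{P(x)q(x)}&\ge e^{-D_\beta(P\|q)/2}&&(\beta\ge1),\label{eq:bhat}\\
D_\beta(P\|q)&\ge D(V\|q)-\gamma D(V\|P)&&(1<\beta<\infty).\label{eq:var}
\end{align}
The second bound holds for every distribution $V$, with equality for
$V\propto P^\beta q^{1-\beta}$.

Stirling's formula gives $\poi_\lambda(y)\le1/\sqrt{y+1}$ and
$\poi_n(n)\ge1/(e\sqrt n)$. If $Y$ is Poisson or binomial with mean $\lambda$,
the Chernoff bound and the inequality
$y\log\frac y\lambda-y+\lambda\ge(\sqrt y-\sqrt\lambda)^2$ give
\begin{equation}
\label{eq:tail}
\Pr\bigl[\,|\sqrt Y-\sqrt\lambda|\ge u\,\bigr]\le2e^{-u^2}.
\end{equation}

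\subsection{Problem statement}
As in~\cite{FJOPS15}, let $\cP_{(p)}$ be the class of all permutations of $p$,
and let $\cE_{(f,k)}$ be the class of $p\in\Delta_k$ whose $i$th largest
probability is at most $f(i)$ for all $i$. The distribution $\zipf(\alpha,k)$ has
probabilities $i^{-\alpha}/C_{k,\alpha}$. We abbreviate
\[
R_\beta(p)\ed R_\beta(\cP_{(p)}^n).
\]
Every code $q$ that is invariant under relabeling has
$D_\beta(p^n\|q)\ge R_\beta(p)$, even if it was designed for this particular $p$
and $\beta$. The problem is to evaluate $R_\beta(p)$, and to find one code whose
redundancy is as close to it as possible for all $p$ and $\beta$.

\section{Results}
\label{sec:results}
Let $\Lambda(t)\ed n\log\frac nt-n+t=D(\poi_n\|\poi_t)$. For $1<\beta\le\infty$
define
\begin{equation}
\label{eq:J}
J_\beta(p)\ed\inf_{t>0,\ \nu}\
\Bigl\{\sum_{j=1}^kD_\beta(\poi_{tp_j}\|\nu)+\gamma\Lambda(t)\Bigr\},
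\end{equation}
where $\nu$ ranges over distributions on $\NN$. For $\beta=1$ we fix $t=n$ and
omit the last term. The best $\nu$ is then $\frac1k\sum_j\poi_{np_j}$. Our first
result, Theorem~\ref{thm:formula}, is that for all $p\in\Delta_k$ and all
$1\le\beta\le\infty$,
\[
R_\beta(p)=(1+O(\eps))\,J_\beta(p)+O(L^6).
\]

\noindent\textbf{Interpretation}: An encoder that knows the multiset of
probabilities may describe the $k$ multiplicities independently, all with the
same distribution $\nu$, and then describe the order of the symbols. To first
order nothing is better. The parameter $t$ accounts for the multiplicities
adding up to $n$.

\medskip
Our main result removes the knowledge of $p$ and $\beta$. Let
\[
\Psi(r)\ed r\Bigl(1+\frac{\log^+(n/r^3)}{2\log k}\Bigr),\qquad\Psi(0)\ed0.
\]
Theorem~\ref{thm:code} gives a code $q^*$ that depends only on $n$ and $k$, runs
in time polynomial in them, and satisfies for all $p$ and $\beta$
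\[
D_\beta(p^n\|q^*)\le(1+O(\eps))\,\Psi\bigl(R_\beta(p)\bigr)+O(L^7).
\]
Theorem~\ref{thm:converse} shows that $\Psi$ cannot be lowered, even by a code
designed for one order and one value of $R_\beta(p)$.

\medskip
\noindent\textbf{Interpretation}: If $k=n^\kappa$ and $R_\beta(p)=n^\rho$ with
$\kappa,\rho>0$, the optimal ratio between the redundancy of an uninformed and
an informed encoder tends to
\[
1+\frac{\max(1-3\rho,\,0)}{2\kappa}.
\]
For $k\ge n$ it is at most $3/2$. It reaches $1$ at $\rho=1/3$, the exponent of
pattern redundancy. The loss comes only from probabilities that have few others
nearby. Call a symbol $j$ \emph{isolated} if fewer than $2L^7$ symbols $i$ have
$|\sqrt{np_i}-\sqrt{np_j}|\le1$, and let $\iota(p)$ be the number of isolated
symbols. The bound on $q^*$ also holds with $R_\beta(p)+\iota(p)\log n$ in place
of $\Psi(R_\beta(p))$.

\medskip
It follows that every symmetric class has about the redundancy of its hardest
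permutation class. With $J=\sup_{p\in\cP}J_\beta(p)$, the redundancy of $\cP^n$
lies between $J$ and $\Psi(J)$, up to the same error terms
(Corollary~\ref{cor:class}).

Finally, Theorem~\ref{thm:zipf} evaluates the formula for power laws at every
order $\beta>1$, and shows that $q^*$ is asymptotically optimal for them. For
$\alpha>1$, $c>1/\zeta(\alpha)$, and $n^{1/\alpha}\ll k\ll n^\alpha$ it gives
\[
\hat R(\cE^n_{(ci^{-\alpha},k)})\sim(\alpha+1)\,(cnk)^{\frac1{\alpha+1}}.
\]
So below the range covered in~\cite{FJOPS15}, Zipf's law does help in the worst
case. It raises the compressible alphabet size from $o(n)$ to $o(n^\alpha)$. For
$\alpha=2$ and $k=2n$, the redundancies of orders $1$, $2$, and $\infty$ grow as
$\sqrt n\log n$, $n^{3/5}$, and $n^{2/3}$, while those of $\Delta_k$ grow as $n$.
For the classical law $\zipf(1,n)$, the worst-case redundancy is asymptotic to
$2n/\sqrt{\log n}$.

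We have not optimized the powers of $L$. The code $q^*$ is a block code. It
induces a sequential predictor whose cumulative log loss is no larger, but we do
not claim that this predictor is efficient.

\section{The distribution of multiplicities}
\label{sec:mult}
In this section we fix $p$ and $1<\beta<\infty$, and write $J=J_\beta(p)$. We
show that the optimal $\nu$ in~\eqref{eq:J} is nearly a multiple of a Poisson
distribution on short intervals, and that few of these intervals matter. Both
statements are quantified in terms of $J$.

\subsection{Optimality conditions}
\begin{Lemma}
\label{lem:opt}
The infimum in~\eqref{eq:J} is attained at some $t\le n$ and $\nu>0$. Put
\[
\lambda_j=tp_j,\quad P_j=\poi_{\lambda_j},\quad D_j=D_\beta(P_j\|\nu),\quad
\rho_j=e^{-D_j/\gamma}\frac{P_j}\nu,\quad Q_j=\rho_j^\beta\,\nu.
\]
\begin{enumerate}
\item[(a)] Each $Q_j$ is a distribution, $\sum_jQ_j=k\nu$, and $Q_j\le kP_j$.
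\item[(b)] The function $\phi(y)\ed\log(y!\,\nu(y))$ extends to a convex function
on $[0,\infty)$ that is smooth on $(0,\infty)$. At integers $y\ge1$,
$\ \phi'(y)=\sum_{j:\lambda_j>0}\frac{Q_j(y)}{k\nu(y)}\log\lambda_j$.
\item[(c)] The means $m_j$ of the $Q_j$ add up to $n$, and $Q_j$ has variance at
most $m_j$.
\end{enumerate}
\end{Lemma}
\begin{proof}
If $t>n$, thinning by the factor $n/t$ removes the last term of~\eqref{eq:J} and
does not increase the others. Also $\Lambda(t)\to\infty$ as $t\to0$. So we may
restrict $t$ to a compact subset of $(0,n]$. Measures on $\NN$ of mass at most
one are compact under pointwise convergence, and the objective is lower
semicontinuous. Hence a minimizer exists. It has mass one, and it is positive
because $J$ is finite.

(a) The definition of $D_j$ says that $Q_j$ has mass one. The derivative of the
objective with respect to $\nu(y)$ is $-\sum_jQ_j(y)/\nu(y)$. At the minimum it
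does not depend on $y$, so $\sum_jQ_j=k\nu$. In particular $\rho_j^\beta\le k$,
and $Q_j\le\rho_j^{\beta-1}P_j\le kP_j$.

(b) The identity $\frac1k\sum_j\rho_j^\beta=1$ reads
\[
\phi(y)=\frac1\beta\log\Bigl(\frac1k\sum_j
e^{-(\beta-1)D_j-\beta\lambda_j}\lambda_j^{\beta y}\Bigr),
\]
where $0^0=1$. The right side is convex in real $y\ge0$ and has the stated
derivative.

(c) By (a), each $Q_j$ has all exponential moments, so we may differentiate the
objective in $t$. The derivative is $\gamma(\sum_jm_j-n)/t$, and it vanishes.
If $\lambda_j=0$, then $Q_j$ is a point mass. Otherwise
\[
r(y)=\frac{(y+1)Q_j(y+1)}{Q_j(y)}
=\lambda_j^\beta e^{-(\beta-1)(\phi(y+1)-\phi(y))}
\]
is nonincreasing. For $Y\sim Q_j$ we have $\EE\,r(Y)=m_j$, and therefore
$\EE[Y(Y-1)]=\EE[Yr(Y)]\le m_j^2$.
\end{proof}
Part (a) contains the usual fixed-point equation of the Augustin
mean~\cite{Nak19}. Part (b) implies that the Good--Turing
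estimates~\cite{Goo53} $(y+1)\nu(y+1)/\nu(y)$ are monotone, at every order
$\beta$. Note that $\sum_jD_j\le J$.

\subsection{Cells}
Let $G\in[L^4,2L^4)$ be a power of two. We divide $\NN$ into \emph{cells}. The
point $0$ is a cell, and for each integer $r\ge0$ the range $[4^r,4^{r+1})$ is cut
into cells of $\max(1,2^r/G)$ consecutive integers. The cells depend only on $n$
and $k$. From the start of one cell to the start of the next, $\sqrt y$ grows by
at least $1/(4G)$.

A cell is \emph{regular} if $\nu\ge\eta\ed(nk)^{-6}$ at all its points. For a cell
$I$ with endpoints $a<b$ let
\[
\delta_I\ed(b-a)\bigl(\phi'(b)-\phi'(a)\bigr),
\]
and let $\delta_I=0$ if $I$ is a single point. On $I$, the function $\phi$ lies
below its chord by at most $\delta_I$. The next lemma is the key estimate. It
shows that $\phi$ cannot bend much unless $J$ is large.

\begin{Lemma}
\label{lem:cells}
On a cell that is not regular, $\nu<e^2\eta$. Every regular cell has
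$\delta_I\le1$, and
\[
k\sum_{I\ \mathrm{regular}}\nu(I)\,\delta_I=O(J/L^3).
\]
\end{Lemma}
\begin{proof}
Only cells with more than one point need attention. Let
$I\subset[4^r,4^{r+1})$ be such a cell. Let $A\in[8L,16L)$ be a power of two and
$h=2^r/A$. Then $I$ has $hA/G\le h/2$ points.

Suppose $y\in I$ has $\nu(y)\ge\eta$. For integers $|s|\le2^r$ we have
$y+s\ge y/2$, so the second differences of $\log(y+s)!$ are at most $2/y$. Hence
\[
f(s)=\log\frac{\nu(y+s)}{\nu(y)}+\frac{s^2}y
\]
is convex on these integers. It has $f(0)=0$ and $f(\pm2^r)\le6L+1\le A$. So for
$|s|\le h$ we have $f(s)\le1$ and $f(s)\ge-f(-s)\ge-1$. This gives
\begin{equation}
\label{eq:flat}
e^{-2}\le\frac{\nu(y+s)}{\nu(y)}\le e^2\qquad(|s|\le h),
\end{equation}
which implies the first claim.

Now let $I$ be regular, with endpoints $a<b$. For $y\in I$ put
\[
\chi(y)=\frac{\phi(y-h)+\phi(y+h)}2-\phi(y)
=\frac12\int_{y-h}^{y+h}(h-|u-y|)\,\phi''(u)\,du .
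\]
By~\eqref{eq:flat}, $\chi(y)\le2+h^2/y\le3$. Restricting the integral to $[a,b]$
gives $\chi(y)\ge\frac h4(\phi'(b)-\phi'(a))$. Therefore
\begin{equation}
\label{eq:delta}
\delta_I\le\frac{4A}G\,\chi(y)\le1.
\end{equation}

It remains to relate $\chi$ to $J$. Write $\langle\cdot\rangle$ for the average
over $j\in[k]$. Since $\langle\rho_j^\beta\rangle=1$, we have
$\langle\rho_j\rangle\le1$. So the function
$\xi\ed1-\langle\sqrt{\rho_j}\,\rangle$ is nonnegative and
$\langle(1-\sqrt{\rho_j})^2\rangle\le2\xi$. By~\eqref{eq:bhat},
$\sum_y\nu\sqrt{\rho_j}=e^{-D_j/(2\gamma)}\sum_y\sqrt{P_j\nu}\ge e^{-D_j}$.
Hence
\begin{equation}
\label{eq:xi}
k\sum_y\nu(y)\xi(y)\le\sum_j(1-e^{-D_j})\le J.
\end{equation}
Let $\sigma_j=\sqrt{\rho_j(y-h)}$ and $\sigma_j'=\sqrt{\rho_j(y+h)}$. Since
$\rho_j(y)$ is proportional to $\lambda_j^ye^{-\phi(y)}$, we have
$\sigma_j\sigma_j'=e^{-\chi(y)}\rho_j(y)$. Thus
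$\langle\sigma_j\sigma'_j\rangle\le e^{-\chi(y)}$. Averaging the inequality
\[
1-\sigma_j\sigma_j'\le(1-\sigma_j)+(1-\sigma_j')
+\tfrac12(1-\sigma_j)^2+\tfrac12(1-\sigma_j')^2
\]
over $j$ gives $1-e^{-\chi(y)}\le2\xi(y-h)+2\xi(y+h)$. As $\chi(y)\le3$, the left
side is at least $\chi(y)/4$. With~\eqref{eq:flat} and~\eqref{eq:delta} we obtain
\[
\nu(y)\,\delta_I\le\frac{32e^2A}G
\bigl(\nu(y-h)\xi(y-h)+\nu(y+h)\xi(y+h)\bigr).
\]
The shift $h$ is constant on each range $[4^r,4^{r+1})$ and at most $4^r/2$. So
each of the maps $y\mapsto y\pm h$ is at most two-to-one. Summing over $y$, and
using~\eqref{eq:xi} and $A/G=O(L^{-3})$, completes the proof.
\end{proof}

\subsection{Windows}
Let $w=10\sqrt L$, so that $e^{-w^2}=(nk)^{-100}$. The \emph{window} of symbol
$j$ is
\[
W_j\ed\{y\in\NN:|\sqrt y-\sqrt{\lambda_j}|\le w\}.
\]
It meets at most $K\ed\lceil8Gw\rceil+2=O(L^5)$ cells, and
$P_j(W_j^c)\le2e^{-w^2}$ by~\eqref{eq:tail}. Call $j$ \emph{crowded} if
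$k\nu(W_j)\ge L^7$, and \emph{lonely} otherwise. Let $B$ be the number of lonely
symbols.

Let $\cI$ be the partition of $\NN$ into the regular cells and the remaining
single points. Put
\[
g(z)\ed z\log(1+1/z)+2\log(1+z).
\]
This function is increasing and concave, and $g(z)\le3\sqrt z$.

\begin{Lemma}
\label{lem:windows}
\begin{enumerate}
\item[(a)] Every lonely symbol has $D_j\ge\log k-O(\log L)$. Hence
$B\le(1+O(\eps))J/\log k$. Also $B\le\iota(p)$.
\item[(b)] The windows of the crowded symbols meet $O(L^5+J/L^2)$ cells in all.
\item[(c)] $\sum_{I\in\cI}g(k\nu(I))=O(\eps J+L^6)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
By~\eqref{eq:bhat} and the Cauchy--Schwarz inequality,
$e^{-D_j/2}\le\sqrt{\nu(W_j)}+\sqrt{P_j(W_j^c)}$. Hence
\begin{equation}
\label{eq:window}
e^{-D_j}\le\nu(W_j)+1/k.
\end{equation}

(a) The first two claims follow from~\eqref{eq:window} and $\sum_jD_j\le J$. If
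$j$ is not isolated, then since $t\le n$, at least $2L^7$ symbols $i$ have
$|\sqrt{\lambda_i}-\sqrt{\lambda_j}|\le1$. Each of them has
$Q_i(W_j)\ge1-2ke^{-(w-1)^2}\ge\frac12$. As $k\nu=\sum_iQ_i$, the symbol $j$ is
crowded.

(b) Some $j_0$ has $D_{j_0}\le J/k$. By~\eqref{eq:window},
$k\nu(W_{j_0}^c)\le J+1$. Choose a maximal set of crowded symbols whose values
$\sqrt{\lambda_j}$ are more than $2w$ apart. Their windows are disjoint, and at
most two of them meet $W_{j_0}$. So the set has at most $2+(J+1)/L^7$ members.
Their windows, widened from radius $w$ to $3w$, cover all crowded windows, and
each widened window meets at most $3K$ cells.

(c) The regular cells that meet a crowded window contribute at most $g(k)=O(L)$
each. By (b) their total is $O(L^6+J/L)$.

Since $\nu\le\sum_jP_j$, every regular cell meets some window. So there are at
most $BK$ other regular cells. If $B\ge1$, their total mass under $k\nu$ is at
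most $B+2k^2e^{-w^2}\le2B$. By concavity they contribute at most
$BK\,g(2/K)=O(B\log L)=O(\eps J)$.

For the remaining points we use $g(z)\le3\sqrt z$. Those with
$y\le(\sqrt n+w)^2\le nk$ have $k\nu(y)\le e^2k\eta$, and contribute $O(1)$ in
total. The larger ones have $k\nu(y)\le2k^2e^{-(\sqrt y-\sqrt n)^2}$, and
contribute $O(k\sqrt n\,e^{-w^2/4})=O(1)$.
\end{proof}

\section{Redundancy of a permutation class}
\label{sec:perm}
\subsection{Upper bound}
For a positive function $v$ on $\{0,\ldots,n\}$ with sum $Z_v$, let
\[
q_v(x^n)\ed\frac{e^{k(1-Z_v)}}{n!}\prod_{i=1}^k\mu_i!\,v(\mu_i).
\]
Its total mass is at most $(Z_ve^{1-Z_v})^k\le1$. So $q_v$ is a code, and it is
invariant under relabeling.

\begin{Lemma}
\label{lem:product}
For $1<\beta<\infty$ and every $t>0$,
\[
D_\beta(p^n\|q_v)\le
\sum_{j=1}^k\frac1{\beta-1}\log\sum_{y=0}^n\poi_{tp_j}(y)^\beta v(y)^{1-\beta}
+\gamma\Lambda(t)+k(Z_v-1)+\gamma L.
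\]
Consequently $R_\beta(p)\le J_\beta(p)+\gamma L$ for $1<\beta\le\infty$.
\end{Lemma}
\begin{proof}
Both $p^n$ and $q_v$ are constant on sequences with the same multiplicities. The
vector $(\mu_1,\ldots,\mu_k)$ has mass $\prod_j\poi_{tp_j}(\mu_j)/\poi_t(n)$
under the first and $e^{k(1-Z_v)}\prod_jv(\mu_j)$ under the second. In the sum
defining $D_\beta$, drop the constraint $\sum_j\mu_j=n$. The sum then factors,
and $\log\frac1{\poi_t(n)}\le\Lambda(t)+L$ gives the first claim. For the second,
let $v$ be the restriction of $\nu$, so that $Z_v\le1$. The case $\beta=\infty$
follows by letting $\beta\to\infty$ with $t$ and $\nu$ fixed.
\end{proof}

The error $\gamma L$ grows as $\beta\to1$. Let $\beta_0\ed1+1/L^2$. The next lemma
shows that $J_\beta$ changes by a factor of only $1+O(1/L)$ over
$1\le\beta\le\beta_0$.

\begin{Lemma}
\label{lem:nearone}
For $1<\beta<\infty$, $\ J_1(p)\le J_\beta(p)\le\beta k^{\beta-1}J_1(p)$.
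\end{Lemma}
\begin{proof}
For the first inequality, apply~\eqref{eq:var} to each term of~\eqref{eq:J} with
$V=\poi_{np_j}$, and use $\sum_jD(\poi_{np_j}\|\poi_{tp_j})=\Lambda(t)$.

For the second, take $t=n$ and $\nu=\frac1k\sum_j\poi_{np_j}$. Each ratio
$r=\poi_{np_j}/\nu$ lies in $[0,k]$. On this interval
\[
r^\beta-1-\beta(r-1)\le(\beta-1)\beta k^{\beta-1}(r\log r-r+1),
\]
because both sides vanish with their derivatives at $r=1$, and the second
derivatives are ordered in the same way. Take expectations under $\nu$ and use
$\log u\le u-1$.
\end{proof}

\subsection{Lower bound}
Let $\pi$ be a uniformly random permutation of $[k]$, and let $p_\pi$ give
symbol $i$ the probability $p_{\pi(i)}$.

\medskip
\noindent\textbf{Expected redundancy}: For $\beta=1$ we use an inequality of
Bristiel and Caputo~\cite[Theorem 1.9 with blocks of size $k-1$]{BC21}. It states
that a random permutation $\sigma$ of $[k]$ with any distribution satisfies
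\begin{equation}
\label{eq:BC}
\sum_{i=1}^k\bigl(\log k-H(\sigma(i))\bigr)
\le\frac{k\log k}{\log k!}\bigl(\log k!-H(\sigma)\bigr).
\end{equation}

\begin{Lemma}
\label{lem:one}
$R_1(p)\ge\frac{\log k!}{k\log k}J_1(p)\ge(1-\eps)J_1(p)$.
\end{Lemma}
\begin{proof}
Draw $X_1,X_2,\ldots$ independently from $p_\pi$. Then $R_1(p)\ge I(\pi;X^n)$,
and $I(\pi;X^m)$ is concave in $m$. Let $Y=(Y_1,\ldots,Y_k)$ be the
multiplicities in a sample whose size is $\poi_n$. By Jensen's inequality,
$R_1(p)\ge I(\pi;Y)$. Apply~\eqref{eq:BC} to the distribution of $\pi$ given $Y$,
and average over $Y$. This gives
\[
\frac{k\log k}{\log k!}\,I(\pi;Y)\ge\sum_iI(\pi(i);Y)
\ge\sum_iI(\pi(i);Y_i)=J_1(p).\qedhere
\]
\end{proof}

\noindent\textbf{Changing the block length}: For higher orders we will use a
sample of random length. Write $R(m)=R_\beta(\cP_{(p)}^m)$.

\begin{Lemma}
\label{lem:length}
Let $1<\beta<\infty$. If $X^m$ has any distribution $V_\pi$ given $\pi$, then
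\begin{equation}
\label{eq:dual}
R(m)\ge I(\pi;X^m)-\gamma\,\EE D(V_\pi\|p_\pi^m).
\end{equation}
Moreover $R(m)\le\max(1,m/n)\,R(n)$, and this also holds for $\beta=\infty$.
\end{Lemma}
\begin{proof}
Every code $q$ has $\EE D(V_\pi\|q)\ge I(\pi;X^m)$, so~\eqref{eq:dual} follows
from~\eqref{eq:var}.

Following Sibson~\cite{Sib69}, let $q$ be the distribution proportional to
$(\EE[(p_\pi^m)^\beta])^{1/\beta}$, and let
$V_\pi\propto(p_\pi^m)^\beta q^{1-\beta}$. By symmetry neither
$D_\beta(p_\pi^m\|q)$ nor the normalization of $V_\pi$ depends on $\pi$. Hence
$\EE V_\pi=q$, and~\eqref{eq:dual} holds with equality for this choice. That is,
\[
R(m)=H(X^m)+(\gamma-1)H(X^m\mid\pi)+\gamma\sum_{s=1}^m\EE\log p_\pi(X_s).
\]
Here $X^m$ is exchangeable given $\pi$. If $m\ge n$, Han's
inequality~\cite{Han78} shows that the first $n$ coordinates keep at least the
fraction $n/m$ of each entropy. They keep exactly this fraction of the last term.
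So~\eqref{eq:dual} gives $R(n)\ge\frac nmR(m)$. If $m\le n$, data processing
gives $R(m)\le R(n)$.

The same choice of $q$ shows that
$R(m)=\gamma\log\sum_{x^m}(\EE[p_\pi^m(x^m)^\beta])^{1/\beta}$. As
$\beta\to\infty$ this tends to $\log\sum_{x^m}\max_\pi p^m_\pi(x^m)$, which is the
worst-case redundancy~\cite{Sht87}.
\end{proof}

\noindent\textbf{Higher orders}: We draw the multiplicities from the tilted
distributions $Q_j$, and then resample each one within its cell. After this,
the information about $\pi$ can be bounded by counting.

\begin{Lemma}
\label{lem:lower}
For $\beta_0\le\beta<\infty$, $\ R_\beta(p)\ge(1-O(\eps))J_\beta(p)-O(L^6)$.
\end{Lemma}
\begin{proof}
We use the notation of Section~\ref{sec:mult}. Let $j$ be uniform over $[k]$ and
$U\sim Q_j$, so that $U\sim\nu$. Draw $U'$ afresh from $\nu$ conditioned on the
set of $\cI$ that contains $U$. Let $Q_j'$ be the distribution of $U'$ given $j$.
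The pair $(U,U')$ is exchangeable, so $\sum_jQ'_j=k\nu$.

\emph{Cost of resampling.} Define
\[
\Phi(Q)\ed\sum_j\bigl(D(Q_j\|\nu)-\gamma D(Q_j\|P_j)\bigr)
=-(\gamma-1)\sum_jD(Q_j\|\nu)+\gamma\sum_j\EE_{Q_j}\log\frac{P_j}\nu.
\]
By the equality case of~\eqref{eq:var}, $\Phi(Q)=\sum_jD_j$. Replacing $Q$ by
$Q'$ does not increase $D(Q_j\|\nu)$, by data processing. Also
$\log(P_j(y)/\nu(y))=y\log\lambda_j-\lambda_j-\phi(y)$. So by
Lemma~\ref{lem:opt}(b), the last sum decreases by
\[
k\,\EE\bigl[\phi'(U)(U-U')\bigr]
=\frac k2\,\EE\bigl[(\phi'(U)-\phi'(U'))(U-U')\bigr]
\le\frac k2\sum_{I\ \mathrm{regular}}\nu(I)\delta_I,
\]
where terms with $U=U'$ are read as zero. Since $\gamma\le L^2+1$,
Lemma~\ref{lem:cells} gives
\begin{equation}
\label{eq:resample}
\Phi(Q')+\gamma\Lambda(t)\ge J-O(J/L).
\end{equation}

\emph{Information about $\pi$.} Given $\pi$, draw $Y_i\sim Q'_{\pi(i)}$
independently for $i\in[k]$. Let $T_i\in\cI$ be the set that contains $Y_i$. Then
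$I(\pi;Y)=I(\pi;T)$. Let $\varphi_I$ be the number of $i$ with $T_i=I$. It is a
sum of independent indicators with mean $z_I=k\nu(I)$. Thus
$\EE\varphi_I^2\le z_I+z_I^2$, and Jensen's inequality gives
$\EE[\varphi_I\log\varphi_I]\le z_I\log(1+z_I)$.

The vector $T$ is exchangeable. Using $\log k!\ge k\log k-k$ and
$\log m!\le m\log m-m+2\log(1+m)$, we get
\[
H(T)\ge\EE\log\frac{k!}{\prod_I\varphi_I!}
\ge\sum_Iz_I\log\frac k{z_I}-\sum_Ig(z_I)=\sum_iH(T_i)-\sum_Ig(z_I).
\]
Subtract $H(T\mid\pi)=\sum_iH(T_i\mid\pi(i))$ and apply
Lemma~\ref{lem:windows}(c). This yields
\begin{equation}
\label{eq:info}
I(\pi;Y)\ge\sum_jD(Q_j'\|\nu)-O(\eps J+L^6).
\end{equation}

\emph{The length.} The total $N=\sum_iY_i$ is independent of $\pi$. It has mean
$n$ by Lemma~\ref{lem:opt}(c). Since $|U'-U|\le\sqrt U$, the variance of $Q_j'$ is
at most $4m_j$, so $\EE|N-n|\le2\sqrt n$. If $P_N$ is the distribution of $N$,
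then
\[
D(P_N\|\poi_t)=D(P_N\|\poi_n)+\Lambda(t)\ge\Lambda(t).
\]
Given $N=m$, arrange the symbols counted by $Y$ in uniformly random order, and
apply~\eqref{eq:dual}. Independent Poisson variables conditioned on their sum are
multinomial. So averaging over $N$ and using the chain rule gives
\[
\EE R(N)\ge I(\pi;Y)-\gamma\Bigl(\sum_jD(Q'_j\|P_j)-D(P_N\|\poi_t)\Bigr)
\ge J-O(\eps J+L^6),
\]
where the last step uses~\eqref{eq:resample} and~\eqref{eq:info}.

By Lemma~\ref{lem:length}, $\EE R(N)\le R(n)+2R(n)/\sqrt n$. If $\sqrt n\ge L$,
the last term is at most $2\eps R(n)$. Otherwise it is at most $2L^2$, because
$R(n)\le n\log k$.
\end{proof}

Combining the bounds gives the formula.

\begin{Theorem}
\label{thm:formula}
For every $p\in\Delta_k$ and $1\le\beta\le\infty$,
\[
|R_\beta(p)-J_\beta(p)|=O\bigl(\eps J_\beta(p)+L^6\bigr).
\]
\end{Theorem}
\begin{proof}
For $\beta_0\le\beta<\infty$ this follows from Lemmas~\ref{lem:product}
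and~\ref{lem:lower}. For $\beta\le\beta_0$, Lemmas~\ref{lem:one}
and~\ref{lem:product} give
\[
(1-\eps)J_1\le R_1\le R_\beta\le R_{\beta_0}\le J_{\beta_0}+O(L^3),
\]
and Lemma~\ref{lem:nearone} applies.

For $\beta=\infty$ the upper bound is in Lemma~\ref{lem:product}. Since
$R_\infty\ge R_\beta$, it remains to show
$\liminf_{\beta\to\infty}J_\beta\ge J_\infty$. The choice $t=n$,
$\nu=\frac1k\sum_j\poi_{np_j}$ gives $J_\beta\le k\log k$. So along a subsequence
that attains the lower limit, the minimizers $(t_\beta,\nu_\beta)$ converge
pointwise to some $t>0$ and some $\nu$ of mass at most one. For any
$y_1,\ldots,y_k$ in the supports of the $\poi_{np_j}$,
\[
J_\beta\ge\Lambda(t_\beta)+
\sum_j\bigl(\gamma\log\poi_{t_\beta p_j}(y_j)-\log\nu_\beta(y_j)\bigr).
\]
Take the limit, and then the supremum over the $y_j$. The result is
$\Lambda(t)+\sum_jD_\infty(\poi_{tp_j}\|\nu)\ge J_\infty$.
\end{proof}

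\section{One code for all distributions}
\label{sec:code}
\subsection{Upper bound}
The code fits a multiple of a Poisson distribution to some of the cells, and uses
a default weight for the other multiplicities.

\medskip
\noindent\textbf{Default weights}: For an integer $1\le b\le n^{1/3}$ and
$0\le y\le n$, let
\[
\omega_b(y)\ed\frac{b^{3/2}\,e^{-by/n}}{k\sqrt{n(y+1)}}.
\]
Then $\sum_y\omega_b(y)\le3b/k$, by comparison with an integral, and
$\omega_1\ge1/(4nk)$. With $s=b/n$ we have
$\poi_\lambda(y)e^{sy}=e^{\lambda(e^s-1)}\poi_{\lambda e^s}(y)$, and therefore
\begin{equation}
\label{eq:default}
\frac{\poi_\lambda(y)}{\omega_b(y)}\le k\sqrt{\frac n{b^3}}\;e^{2b\lambda/n}.
\end{equation}

\noindent\textbf{The code}: A \emph{piece} on a cell $I$ is a function $v_I$,
zero outside $I$, such that $\log(y!\,v_I(y))$ is affine on $I$ and the values of
$v_I$ at the endpoints of $I$ lie in $\{e^{-i/k}:i\in\NN,\ i\le6kL\}$. Each cell
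has at most $(nk)^5$ pieces. A \emph{model} consists of an integer $b$ as above, a
set $\cF$ of cells that meet $\{0,\ldots,n\}$, and a piece on each cell of $\cF$.
Its weight function on $\{0,\ldots,n\}$ is
\[
v=\omega_1+\omega_b+\sum_{I\in\cF}v_I.
\]
Define
\[
q^*(x^n)\ed\max_{\text{models}}\ \frac{(nk)^{-7|\cF|}}{en}\;q_v(x^n).
\]
The coefficients of the $q_v$ add up to at most
$e^{-1}(1+(nk)^{-2})^{n+1}\le1$, so $q^*$ is a code.

For fixed $b$, the maximized expression is a product over cells, and each factor
depends only on the choice made in its own cell. The best model can therefore be
found in time polynomial in $n$ and $k$. The encoder sends this model, then the
$k$ multiplicities by arithmetic coding with the distribution $v/Z_v$, and then
the index of $x^n$ among the sequences with these multiplicities. The length is
at most $\log\frac1{q^*(x^n)}+O(1)$, and decoding also takes polynomial time.

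\begin{Theorem}
\label{thm:code}
For every $p\in\Delta_k$ and $1\le\beta\le\infty$,
\[
D_\beta(p^n\|q^*)\le(1+O(\eps))
\min\bigl\{\Psi(R_\beta(p)),\ R_\beta(p)+\iota(p)\log n\bigr\}+O(L^7).
\]
\end{Theorem}
\begin{proof}
First let $\beta_0\le\beta<\infty$, and use the notation of
Section~\ref{sec:mult}. It suffices to exhibit one good model. Let
$b=\min(\max(B,1),\lfloor n^{1/3}\rfloor)$. Let $\cF$ consist of the regular cells
that meet both $\{0,\ldots,n\}$ and a crowded window. On each of them, take the
piece whose endpoint values are those of $\nu$, rounded up. By
Lemma~\ref{lem:windows}(b), describing this model costs
\[
\log(en)+7L|\cF|=O(L^6+J/L).
\]
By convexity of $\phi$, $\ \nu\le v_I\le e^{\delta_I+1/k}\nu$ on each $I\in\cF$.
Since $e^{\delta_I}\le1+2\delta_I$, Lemma~\ref{lem:cells} gives
\[
k(Z_v-1)\le O(1+B+J/L^3).
\]
It remains to bound the $k$ terms of the sum in Lemma~\ref{lem:product}.

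\emph{Crowded symbols.} Let $j$ be crowded and $y\le n$. If $y\in W_j$, then
either the cell of $y$ is in $\cF$, or $\nu(y)<e^2\eta\le\omega_1(y)$. In both
cases $v(y)\ge\nu(y)$. If $y\notin W_j$, then $P_j(y)\le2e^{-w^2}\le v(y)$. Hence
\[
\sum_{y\le n}P_j(y)^\beta v(y)^{1-\beta}\le e^{(\beta-1)D_j}+2e^{-w^2},
\]
and the term of $j$ is at most $D_j+2L^2e^{-w^2}\le D_j+1/k$.

\emph{Lonely symbols.} By~\eqref{eq:default} and Lemma~\ref{lem:windows}(a), the
term of a lonely $j$ is at most
\[
\log k+\frac12\log\frac n{b^3}+\frac{2b\lambda_j}n
\le D_j+\frac12\log^+\frac n{B^3}+\frac{2b\lambda_j}n+O(\log L).
\]

We now add the terms, using $\sum_j\lambda_j\le n$ and $B\log L=O(\eps J)$. This
gives
\begin{equation}
\label{eq:main}
D_\beta(p^n\|q^*)\le J+\frac B2\log^+\frac n{B^3}+O(\eps J+L^6),
\end{equation}
where the middle term is zero if $B=0$. This term is at most $\iota(p)\log n$.
Also $B\le(1+O(\eps))J/\log k$, and $B\log(J/B)$ increases in $B$ up to $J/e$. So
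\[
\frac B2\log^+\frac n{B^3}
\le\frac B2\log^+\frac n{J^3}+\frac{3B}2\log\frac JB
\le(1+O(\eps))\frac{J\log^+(n/J^3)}{2\log k}+O(\eps J).
\]
This proves the claimed bound with $J_\beta(p)$ in place of $R_\beta(p)$. For
$\beta<\beta_0$ the same bound follows from $D_\beta\le D_{\beta_0}$ and
Lemma~\ref{lem:nearone}, because $\Psi$ is increasing and $\Psi(r)/r$ is
nonincreasing.

The last property also makes $\Psi$ subadditive, and $\Psi(r)\le Lr$. So
Theorem~\ref{thm:formula} lets us replace $J_\beta(p)$ by $R_\beta(p)$ within the
stated errors. The case $\beta=\infty$ follows by letting $\beta\to\infty$, since
$R_\beta\le R_\infty$.
\end{proof}

\begin{Corollary}
\label{cor:class}
Let $\cP\subseteq\Delta_k$ be symmetric, $1\le\beta\le\infty$, and
$J=\sup_{p\in\cP}J_\beta(p)$. Then
\[
(1-O(\eps))J-O(L^6)\le R_\beta(\cP^n)\le\sup_{p\in\cP}D_\beta(p^n\|q^*)
\le(1+O(\eps))\Psi(J)+O(L^7).
\]
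\end{Corollary}
\begin{proof}
The class $\cP$ contains $\cP_{(p)}$ for each of its members $p$. Apply
Theorems~\ref{thm:formula} and~\ref{thm:code}.
\end{proof}

\subsection{Lower bound}
For $r\ge n^{1/3}$ we have $\Psi(r)=r$, which is optimal by the definition of
$R_\beta(p)$. Also $R_\beta(p)\le\log k!$ for every $p$. The next theorem covers
all remaining values of $r$ from $L^8$ upward.

\begin{Theorem}
\label{thm:converse}
Let $L^8\le r\le\min(n^{1/3},k\log k)$. For every code $q$ there is a
$p\in\Delta_k$ such that, for all $1\le\beta\le\infty$,
\[
R_\beta(p)\le r\qquad\text{and}\qquad D_\beta(p^n\|q)\ge(1-O(\eps))\Psi(r).
\]
\end{Theorem}
\begin{proof}
Let $B=\lfloor r/\log k\rfloor-1$. Choose $B$ of the first $k-1$ symbols. For each
chosen $i$, let $\sqrt{np_i}$ be a positive multiple of $3w$ that is at most
$\sqrt{n/B}$. Put the remaining mass on symbol $k$. Each such $p$ has at most
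$k^{B+1}$ distinct permutations, so their uniform mixture shows that
$R_\infty(p)\le r$.

The number $M$ of these distributions satisfies
\[
\log M\ge B\log\frac{k-1}B+B\log\frac{\sqrt{n/B}}{6w}
\ge B\Bigl(\log k+\frac12\log\frac n{r^3}-O(\log L)\Bigr)
\ge(1-O(\eps))\Psi(r).
\]
Round $\sqrt{\mu_i}$ to the nearest multiple of $3w$ for each $i<k$.
By~\eqref{eq:tail}, this recovers $p$ from the sample except with probability
$2ke^{-w^2}$. For a uniformly chosen $p$, Fano's inequality now gives
\[
\EE D(p^n\|q)\ge I(p;X^n)\ge(1-2ke^{-w^2})\log M-\log2.
\]
Some $p$ attains the average, and $D_\beta\ge D_1$.
\end{proof}

\section{Redundancy of unordered power laws}
\label{sec:zipf}
Let $\cP$ be one of the following classes:
\begin{itemize}
\item $\cP_{(\zipf(\alpha,k))}$, with $\alpha\ge1$ fixed and $c=1/C_{k,\alpha}$;
\item $\cE_{(ci^{-\alpha},k)}$, with $\alpha>1$ and $c>1/\zeta(\alpha)$ fixed.
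\end{itemize}
Fix $1<\beta\le\infty$, and put
\[
d\ed(cn)^{1/\alpha},\qquad
s\ed\frac{\pi/(\alpha\beta)}{\sin(\pi/(\alpha\beta))},\qquad
z^*\ed\bigl(k\,(sd)^{\alpha\gamma}\bigr)^{\frac1{1+\alpha\gamma}},
\]
with $s=1$ for $\beta=\infty$. About $d$ symbols have probability at least $1/n$.
Redundancy of order $\beta$ turns out to be governed by atypical samples, in
which about $z^*$ symbols appear once.

\begin{Theorem}
\label{thm:zipf}
If $n\to\infty$, $k/d\to\infty$, and $z^*/n\to0$, then
\[
R_\beta(\cP^n)\sim\sup_{p\in\cP}D_\beta(p^n\|q^*)\sim(1+\alpha\gamma)\,z^*.
\]
For $\beta=\infty$ this reads $\hat R(\cP^n)\sim(\alpha+1)(cnk)^{1/(\alpha+1)}$.
\end{Theorem}
\begin{proof}
The assumptions place $d$ and $k$ between two positive powers of $n$. So
$\eps\to0$ and $L^7=o(d)$. Since $z^*=\Theta(d(k/d)^{1/(1+\alpha\gamma)})$, we
also have $d\log(k/d)=o(z^*)$ and $z^*=o(k)$.

Sort each $p\in\cP$, so that $np_i\le(d/i)^\alpha$. A unit interval contains
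fewer than $2L^7$ values $\sqrt{np_i}$ of isolated symbols. Counting the first
$d^{\alpha/(\alpha+2)}$ symbols separately gives
$\iota(p)=O(L^7d^{\alpha/(\alpha+2)})=o(d/L)$. By Theorems~\ref{thm:formula}
and~\ref{thm:code}, it suffices to show that
$\sup_{p\in\cP}J_\beta(p)\sim(1+\alpha\gamma)z^*$.

Let $F(u)=\frac1{\beta-1}\log(1+u^{-\alpha\beta})$, or $F(u)=\alpha\log^+(1/u)$
if $\beta=\infty$. This function is nonincreasing, and
$\int_0^\infty F=\alpha\gamma s$. Let $\ell(z)=d(k/z)^{1/(\alpha\gamma)}$. Then
$s\ell(z^*)=z^*$, and $z^*$ attains
\begin{equation}
\label{eq:min}
\min_{z>0}\bigl\{z+\alpha\gamma s\,\ell(z)\bigr\}=(1+\alpha\gamma)z^*.
\end{equation}

\emph{Upper bound.} Fix $0<\tau<1$. In~\eqref{eq:J} take $t=n$,
$\nu(1)=z^*/k$, and $\nu(y)=\tau z^*/(ky^2)$ for $y\ge2$. The remaining mass is
$\nu(0)\ge1-(1+\tau)z^*/k$.

Suppose $(d/i)^\alpha\le\tau/2$, and let $\lambda=np_i$. For all $y\ge1$ we have
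$\poi_\lambda(y)/\nu(y)\le\lambda k/z^*$, and these $y$ have total probability at
most $\lambda$. Hence
\[
D_\beta(\poi_\lambda\|\nu)\le\log\frac1{\nu(0)}+F\bigl(i/\ell(z^*)\bigr).
\]
Each of the other $O(d/\tau)$ symbols has
$D_\infty(\poi_\lambda\|\nu)\le\log\frac k{\tau z^*}+2\log(1+\lambda)$, because
$y^2\poi_\lambda(y)\le\lambda+\lambda^2$. Their total is
$O(d\log(k/d))=o(z^*)$ for fixed $\tau$. So, uniformly over $\cP$,
\[
J_\beta(p)\le(1+\tau+o(1))z^*+\alpha\gamma s\,\ell(z^*)
=(1+\tau+\alpha\gamma+o(1))z^*,
\]
and $\tau$ is arbitrary.

\emph{Lower bound.} The class contains a $p$ with $np_i=(d/i)^\alpha$ for all
$i>d$. For the envelope, take $p_i=\min(ci^{-\alpha},\theta)$ with $\theta$ chosen
to make the sum one. This $\theta$ stays bounded away from zero.

Consider any $t$ and $\nu$ whose value in~\eqref{eq:J} is at most
$(2+\alpha\gamma)z^*$. Then $\Lambda(t)=o(n)$, so $t\sim n$. Put $z=k\nu(1)$, so
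that $\nu(0)\le e^{-z/k}$. Keeping only the terms $y=0$ and $y=1$ gives, for
$i>d$,
\[
D_\beta(\poi_{tp_i}\|\nu)\ge\frac zk-\gamma tp_i+F(i/\ell'),
\qquad\ell'=\ell(z)\,(t/n)^{1/\alpha}e^{-z/(\alpha\gamma k)}.
\]
The other divergences are nonnegative, and
$\sum_{i>d}tp_i=O(d\log(k/d))=o(z^*)$. So the value is at least
\[
(1-o(1))z+\sum_{d<i\le k}F(i/\ell')-o(z^*).
\]
This forces $z=O(z^*)$, and hence $\ell'\sim\ell(z)=\Omega(z^*)$. It also forces
$\ell'=O(z^*)$, since the sum is at least $z^*F(2z^*/\ell')$ and $F(u)\to\infty$
as $u\to0$. Thus $d\ll\ell'\ll k$, and the sum is asymptotic to
$\alpha\gamma s\,\ell(z)$. Now~\eqref{eq:min} completes the proof.
\end{proof}

The theorem also locates the largest alphabets over which power laws can be
compressed in the worst case.

\begin{Corollary}
For $\alpha>1$ and either class above, $\hat R(\cP^n)=o(n)$ if and only if
$k=o(n^\alpha)$.
\end{Corollary}
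\begin{proof}
Suppose $k=o(n^\alpha)$. If $k\le n^{(1+1/\alpha)/2}$, then even $\Delta_k^n$ has
redundancy $o(n)$. Otherwise Theorem~\ref{thm:zipf} applies.

Conversely, suppose that along a subsequence $k=\Omega(n^\alpha)$ and
$u_n=\hat R(\cP^n)/n\to0$. Both classes contain $\cP_{(\zipf(\alpha,k))}$ for
large $k$. Choose $m\ge n$ with $k/m^\alpha\sim\max(u_n,1/\log n)$. By
Lemma~\ref{lem:length}, and by Theorem~\ref{thm:zipf} at block length $m$,
\[
u_n\ge\frac1m\hat R\bigl(\cP^m_{(\zipf(\alpha,k))}\bigr)
=\Omega\bigl(u_n^{1/(\alpha+1)}\bigr).
\]
This is impossible, since $u_n$ is positive and tends to zero.
\end{proof}

\end{document}
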